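\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{E}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\lo}{\underline{\chi}}

\title{Implementation in Sequential Cursed Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize virtual implementation in sequential cursed equilibrium, for finite environments with at least two players in which each player's types have distinct, non-trivial preferences over lotteries. Suppose that some types might be fully rational, while the others have cursedness at least $\lo>0$. A social choice function is virtually implementable if and only if it is incentive compatible for the types that might be rational. If there are no such types, then every social choice function is virtually implementable, and in every equilibrium, however small $\lo$ is. We also give tight bounds on the number of rounds needed to implement a rule that is not incentive compatible.
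\end{abstract}

\section{Introduction}

Mechanism design starts from an argument about imitation. Whatever game the designer chooses, one type can copy the strategy of another, so only incentive compatible rules can be implemented. The argument treats a strategy as a single decision. It requires that a player evaluate a contingency in the same way before it arises and after.

Cursed players do not. In the sequential cursed equilibrium (SCE) of \citet{CL}, a player infers what others know from the behavior he has seen, but not from the behavior he has yet to see. A parameter $\chi\in[0,1]$ scales the error, from sequential equilibrium at $0$ to full cursedness at $1$. The order of play then matters, and Cohen and Li use this idea to explain why dynamic auctions mitigate the winner's curse. Their theory raises a design question: if the designer may choose any extensive form, what can she achieve?

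We answer this question for finite environments with at least two players, in which each player's types have distinct, non-trivial preferences over lotteries. The designer may use lotteries, and she is content with virtual (that is, arbitrarily accurate) implementation. She knows that certain types have cursedness at least $\lo>0$. She knows nothing about the cursedness of the rest, who might be rational. Our main theorem says that \emph{a rule is implementable if and only if it is incentive compatible for the types that might be rational}. The constraints of all other types can be deleted.

At one extreme, suppose that everyone is at least slightly cursed. Then every rule is implementable, without transfers, and in every equilibrium. At the other extreme, suppose that nothing is known. Then one mechanism approximates any given incentive compatible rule for all degrees of cursedness at once. In this sense, the winner's curse can be designed away.

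An example shows the underlying force. An object is worth \$0 or \$1 to a buyer, with equal probability. A disinterested appraiser knows the value and reports it to the mechanism. The mechanism uses the report to run a price, which starts at 50 cents, moves by one cent each round, and stops at \$0 or \$1. The price always equals the expected value of the object given the prices so far. In each round, the buyer may buy, leave, or pay a fee to see the next price.

A rational buyer pays no fee, since every price is fair. A fully cursed buyer agrees that today's price is fair. But tomorrow's price is driven by the appraiser's report, which he treats as unrelated to the value. So he plans to wait one round and buy if the price falls, for an expected gain of half a cent. When the price does fall, he learns from it, finds it fair again, and makes the same plan. A $\chi$-cursed buyer is willing to pay $\chi/2$ cents per round, and the walk lasts 2500 rounds on average. At $\chi=0.1$ he loses \$1.25 in expectation, which is more than the object can be worth.\footnote{Truncating the walk gives finite games with losses arbitrarily close to this figure.}

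The chance to trade on the next piece of news thus acts as a reward that evaporates when the news arrives. The designer can offer this reward again and again, because a bounded amount of information can be released so that beliefs travel an unbounded distance. Our general mechanism asks each player for his type many times and uses the reward to pay for each honest answer. Only the order of magnitude matters: with $K$ rounds, one lie gains at most $1/K$, while the reward is of order $\chi/\sqrt K$.

This comparison suggests that the mechanism needs about $1/\chi^2$ rounds. We show that this rate is necessary whenever players forecast outcomes correctly and err only in linking them to types, a property we call calibration. Without calibration the right rate is $1/\chi$. Table~\ref{tab} reports the bounds. In the cursed equilibrium of \citet{ER}, a small bias permits only a small violation of incentive compatibility, whatever the mechanism. Under SCE that continuity fails.

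\begin{table}[h]
\caption{Upper bounds on a type's true gain from imitating another type. Utilities lie in $[0,1]$, and $T$ is the set of type profiles.}\label{tab}
\centering
\begin{tabular}{l|c}
\hline
Bayesian Nash equilibrium & $0$\\
$\chi$-cursed equilibrium & $\chi/(1-\chi)$\\
$\chi$-SCE, at most $K$ moves & $K\chi/(1-\chi)$\\
Calibrated $\chi$-SCE, at most $K$ moves & $\chi\bigl(1+\sqrt{K\ln|T|/2}\bigr)$\\
\hline
\end{tabular}
\end{table}

The buyer in the example is mistaken about his own future behavior. That is part of SCE, but the characterization does not depend on it. With a different reward, it also holds for players who foresee their own choices, although we then prove only that a truthful equilibrium exists.

Our construction borrows from several sources. The use of scoring lotteries, the division of the outcome among many reports, and a fine for the first player to deviate come from \citet{AM}. Our assumption on preferences is the type diversity of \citet{SV}. Money pumps for dynamically inconsistent agents go back at least to \citet{Green}. Options that a na\"ive agent expects to take, and never does, are central to \citet{ES}. \citet{Yu} uses such options, along with threats aimed at sophisticated agents, to remove information rents under present bias, and \citet{OS} relax incentive constraints by varying frames within an extensive form.

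The closest results concern non-expected utility. \citet{AZZ} show that a seller facing one such buyer can approximately implement any allocation rule, given enough stages, and that a cap on the number of stages limits her power. They also describe related work by \citet{RS}, which covers several agents and settings without transfers. Those results rest on preferences over risk. Our players have expected-utility preferences and, in our mechanisms, Bayesian beliefs about the state at every move. The inconsistency must be manufactured from other players' reports, which are themselves strategic, and the same mechanism must work for rational players.

Earlier work on design for cursed players uses the static concept. \citet{CEW} protect bidders of known cursedness from losses and find that protection can be costly. \citet{Rubbini} shows that incentive compatibility remains necessary for full implementation under many behavioral solution concepts, and shows by example that cursed equilibrium is an exception.

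Section~\ref{sec:general} states the characterization, describes the mechanism, and treats the number of rounds and sophisticated players. Section~\ref{sec:buyer} solves the buyer's example exactly. Section~\ref{sec:disc} takes up limitations. The remaining proofs are in Appendix~\ref{app}.

\section{Definitions and general results}\label{sec:general}

\subsection{Environments and equilibrium}

There are $N\ge2$ players. Player $n$ has a finite type set $T_n$, and the common prior on $T=\prod_nT_n$ has full support. The set $X$ of outcomes is finite. At type profile $t$, player $n$'s utilities form a vector $u_n(t)\in[0,1]^X$, so that lottery $y$ yields $u_n(t)\cdot y$. Let $\bar u_n(\tau)=\E[u_n(t)\mid t_n=\tau]$. Let $D$ be the space of vectors in $\mathbb R^X$ whose coordinates sum to zero.

The environment has \textbf{type diversity} if, for each $n$, the vectors $\bar u_n(\tau)$, $\tau\in T_n$, represent non-trivial and pairwise distinct preferences over lotteries. \textbf{Fines are available} if for each $n$ there is $h_n\in D$ such that $u_n(t)\cdot h_n<0$ and $u_m(t)\cdot h_n\ge0$ for all $m\ne n$ and all $t$. This holds, for instance, if each player can be charged a small sum of money.

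A \textbf{rule}, or social choice function, is a map $f:T\to\Delta(X)$. It is \textbf{incentive compatible for type} $\tau\in T_n$ if
\[
\E[u_n(t)\cdot f(t)\mid t_n=\tau]\ \ge\ \E[u_n(t)\cdot f(\tau',t_{-n})\mid t_n=\tau]\qquad\text{for all }\tau'\in T_n.
\]

A \textbf{mechanism} is a finite extensive game form of perfect recall, with chance moves, and with a lottery at each terminal history. Before it is played, nature draws $t$ and each player learns his own type. The mechanism and its action labels do not depend on $t$. A strategy profile induces a rule, by taking the expected lottery at each $t$.

We recall the solution concept from \citet[Sections 2.1 and 2.3]{CL}. Each player's decision nodes are grouped into \textbf{coarse sets}, the cells of the coarsest partition consistent with perfect recall and the action labels. Chance nodes are singleton coarse sets. At information set $I$, the active player conjectures that play at any coarse set $F$ of an opponent or of nature follows its true distribution conditional on both $I$ and $F$ being reached, independently of play elsewhere.

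Given a continuation plan $P$ at $I$, let $C_I(P)$ be the player's expected utility under this cursed conjecture, conditional on $I$. Let $B_I(P)$ be his expected utility under Bayesian beliefs and the opponents' true strategies. Both are defined as limits along a sequence of fully mixed profiles converging to the profile $\sigma$. The \textbf{perceived value} of $P$ is
\[
V_I(P)=(1-\chi)B_I(P)+\chi C_I(P).
\]
The profile $\sigma$ is a \textbf{$\chi$-SCE} if, for some such sequence, $\sigma_n(I)$ is the first move of a plan that maximizes $V_I$, for every $n$ and every information set $I$ of $n$. Since $V_I$ is linear in mixtures of pure plans, an action is played only if it begins an optimal pure plan. We allow $\chi$ to vary with the player and his type, and call the list of values a \textbf{cursedness profile}.

\subsection{A characterization}

Fix a number $\lo\in(0,1]$ and a set $R$ of types, drawn from any of the players. A cursedness profile is \textbf{admissible} if every type outside $R$ has $\chi\ge\lo$. Types in $R$ may have any $\chi\in[0,1]$.

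A mechanism \textbf{implements $f$ within $\epsilon$} if, for every admissible profile, some $\chi$-SCE induces a rule within $\epsilon$ of $f$, in total variation at every $t$. It does so \textbf{fully} if, in addition, every $\chi$-SCE induces such a rule. The rule $f$ is (fully) \textbf{virtually implementable} if such a mechanism exists for every $\epsilon>0$. The mechanism may not depend on the cursedness profile.

\begin{theorem}\label{thm:main}
Assume type diversity.
\begin{enumerate}
\item A rule is virtually implementable if and only if it is incentive compatible for every type in $R$.
\item If $R$ is empty or fines are available, then every such rule is fully virtually implementable.
\end{enumerate}
In both parts, each player need move at most $C/\lo^2$ times, where $C$ depends only on the environment and $\epsilon$.
\end{theorem}

\begin{corollary}\label{cor:all}
Assume type diversity. If every type has cursedness at least $\lo>0$, then every rule is fully virtually implementable.
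\end{corollary}

Thus, in finite environments with type diversity, the designer can approximate efficient trade in a market for lemons, or extract almost all surplus from bidders with independent types. She can even lead players with identical interests to the outcome they like least, in every equilibrium.

\begin{corollary}\label{cor:cure}
Assume type diversity. A rule is virtually implementable when every cursedness profile is admissible if and only if it is Bayesian incentive compatible. If fines are available, the implementation can be made full.
\end{corollary}

In particular, take any Bayesian Nash equilibrium of a finite common-value auction with type diversity. A single mechanism approximately reproduces its allocation and payments, whatever the bidders' degrees of cursedness.

\subsection{The mechanism}\label{sec:mech}

We first treat environments in which each player cares about what someone else knows. An environment is \textbf{responsive} if for each $n$ there are an opponent $m(n)$ and a non-empty proper subset $S_n\subset T_{m(n)}$ with the following property. Writing $E_n$ for the event $t_{m(n)}\in S_n$, the vectors
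\[
\E[u_n(t)\mid t_n=\tau,\ E_n]\qquad\text{and}\qquad\E[u_n(t)\mid t_n=\tau,\ \text{not }E_n]
\]
define linearly independent functionals on $D$, for every $\tau\in T_n$. This is generic when there are at least three outcomes and each player has at least two types. The appendix reduces the general case to this one, by giving each player a private coin.

\paragraph{Scores and bets.} Let $x^\circ$ be the uniform lottery. The \textbf{score} $s_n(\tau)\in D$ is the orthogonal projection of $\bar u_n(\tau)$ on $D$, rescaled to Euclidean length $1/(2|X|)$. By type diversity, there is $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:score}
\bar u_n(\tau)\cdot\bigl(s_n(\tau)-s_n(\tau')\bigr)\ge\gamma\qquad\text{whenever }\tau'\ne\tau.
\end{equation}

Fix a small $\kappa>0$. By responsiveness, there are $\alpha_n(\tau),\beta_n(\tau)\in D$ whose expected utilities to type $\tau$ are $\kappa$ and $0$, respectively, conditional on $E_n$, and $0$ and $\kappa$ conditional on its complement. Define
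\[
d_n(\tau,\pi)=(1-\pi)\alpha_n(\tau)-\pi\beta_n(\tau).
\]
Conditional on whether $E_n$ occurs, this vector is worth $\kappa(1_{E_n}-\pi)$ to type $\tau$. It is a bet on $E_n$ at price $\pi$.

\paragraph{Order of play.} The parameters are a small $\delta>0$ and large integers $L$ and $K$. Players move in a fixed order, and each sees only his own type, messages, and signals.
\begin{enumerate}
\item In round $0$, player $n$ reports a type $r_n^0\in T_n$.
\item In each round $k=1,\dots,K$, he reports a type $r_n^k\in T_n$ and says whether he wishes to \textbf{cash out}. He then sees a signal $\xi_n^k$.
\item Round $k$ is \textbf{live} for $n$ if $|\xi_n^1+\dots+\xi_n^{k-1}|<L$. In a live round, $\xi_n^k$ is a fresh draw from $\{-1,1\}$, with mean $\delta$ if $r^0_{m(n)}\in S_n$ and mean $-\delta$ otherwise. In any other round, $\xi_n^k=0$.
\end{enumerate}
A player's live rounds form an initial segment. Let $\pi_n^k(\tau)$ be the probability of $E_n$ given $t_n=\tau$ and $\xi_n^1,\dots,\xi_n^k$, computed on the assumption that $r^0_{m(n)}$ is truthful.

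\paragraph{Outcome.} Any report that differs from $r_n^0$ counts as cashing out. Let $i$ be the first round in which $n$ cashes out, with $i=K+1$ if he never does. With the convention $\xi_n^0=0$, he receives the bet
\[
b_n=-\xi_n^{i-1}\,d_n\bigl(r_n^0,\pi_n^{i-1}(r_n^0)\bigr).
\]
That is, he bets against the latest news, at the latest fair price.

Let $j_n$ be the first round in which $r_n^k\ne r_n^0$, with $j_n=\infty$ if there is none. Player $n$ is \textbf{fined} if $j_n=\min_mj_m\le K$ and round $j_n$ is live for everyone. If fines are not available, we set $h_n=0$. Define
\[
g(r)=(1-\epsilon)f(r)+\epsilon\Bigl(x^\circ+\frac1N\sum_ns_n(r_n)\Bigr).
\]
Let $g^k=g(r^k)$ if round $k$ is live for everyone, and $g^k=x^\circ$ otherwise. The mechanism selects the lottery
\begin{equation}\label{eq:outcome}
\frac{1-\epsilon}{K}\sum_{k=1}^Kg^k+\frac\epsilon N\sum_n\Bigl(x^\circ+s_n(r_n^0)+b_n+1_{\{n\text{ is fined}\}}h_n\Bigr).
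\end{equation}

\paragraph{Why it works.} Fix an information set $I$ of player $n$. Let $\nu$ be the true distribution of play conditional on $I$, treating $n$'s past messages as fixed. It is always well defined, because every signal string that the rules allow has positive probability.

\begin{lemma}\label{lem:belief}
Under the cursed conjecture at $I$:
\begin{enumerate}
\item[(a)] the type profile has its $\nu$-distribution;
\item[(b)] each opponent's sequence of messages has its $\nu$-distribution, independently of the type profile and of the other opponents' messages;
\item[(c)] player $n$'s past signals are as he observed them, and all other signals are generated from the round-$0$ reports by the rules of the mechanism.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bet}
Suppose that all round-$0$ reports are truthful and that player $n$, of type $\tau$, has not cashed out before round $k$. Write $\pi=\pi_n^{k-1}(\tau)$. In round $k$, the bet from cashing out now is worth $0$ under both evaluations. The bet from cashing out in round $k+1$ has Bayesian value $0$. Its cursed value is $2\kappa\delta\pi(1-\pi)$ if round $k$ is live for $n$, and $0$ otherwise.
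\end{lemma}

\begin{proof}
Both evaluations use the Bayesian posterior on $t$, under which the current bet is fair. Write $\xi=\xi_n^k$ and $\pi'=\pi_n^k(\tau)$. Given $t_n$ and $1_{E_n}$, the signals are independent of $t$. So the next bet has Bayesian value $-\kappa\E[\xi(1_{E_n}-\pi')]=0$.

By Lemma~\ref{lem:belief}, the cursed conjecture gives $\xi$ its true distribution but makes it independent of $t$. The cursed value is therefore $\kappa\E[\xi(\pi'-\pi)]$. Under the true distribution, this equals $\kappa\E[\xi(1_{E_n}-\pi)]$, which is $2\kappa\delta\pi(1-\pi)$ in a live round.
\end{proof}

Here is the outline of the proof of Theorem~\ref{thm:main}. We keep $\delta L$ small, so the signals carry little information in total. A round-$0$ report then has little influence on others, and the score makes it truthful. We take $K$ of order $L^2$, so that $\delta$ is of order $1/\sqrt K$. By Lemma~\ref{lem:bet}, a cursed player always prefers to postpone lying by one round, and so he never lies in a live round. A nearly rational player gains nothing from the bets, and is held in line by incentive compatibility.

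\subsection{The number of rounds}

At information set $I$, let $\bar u_I=\E[u_n(t)\mid I]$. Let $x_I(P)$ be the true expected lottery from following plan $P$ against the opponents' strategies. An equilibrium is \textbf{calibrated} if
\[
C_I(P)=\bar u_I\cdot x_I(P)
\]
at every on-path information set and for every plan. The cursed conjecture then gets both the distribution of types and the distribution of outcomes right, and errs only by treating them as independent.

The \textbf{regret} of a type is his best true payoff against the opponents' equilibrium strategies, minus his true equilibrium payoff. It bounds his gain from imitating another type.

\begin{theorem}\label{thm:regret}
Consider any $\chi$-SCE of any mechanism in which player $n$ moves at most $K$ times. A type of $n$ with cursedness $\chi<1$ has regret at most $K\chi/(1-\chi)$. If the equilibrium is calibrated, then a type with any cursedness $\chi$ has regret at most
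\[
\chi\Bigl(1+\sqrt{K\ln|T|/2}\Bigr).
\]
\end{theorem}

Both rates are attained.

\begin{theorem}\label{thm:rates}
Assume type diversity, and let $R$ be empty. Suppose that $f$ violates some incentive constraint by $v>0$, and fix $\epsilon\in(0,v/4)$. As $\lo\to0$:
\begin{enumerate}
\item The least number of moves per player needed to implement $f$ within $\epsilon$ is of order $1/\lo$.
\item Suppose also that the environment is responsive, and that either $N=2$ or types are independent. Then the least number needed to do so in calibrated equilibria is of order $1/\lo^2$.
\end{enumerate}
\end{theorem}

The faster mechanism hands out many private coins and exploits mistaken forecasts about them. Part 2 shows that Corollary~\ref{cor:all} does not depend on such devices. In the environments it covers, the error behind the ordinary winner's curse is enough.

\subsection{Players who foresee their own behavior}

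Call $\sigma$ a \textbf{sophisticated $\chi$-SCE} if, at every information set $I$, the move $\sigma_n(I)$ maximizes $V_I$ given that player $n$ follows $\sigma_n$ afterwards. Such a player is still cursed about others, but he predicts himself correctly.

\begin{theorem}\label{thm:soph}
Assume type diversity. A rule is virtually implementable in sophisticated $\chi$-SCE if and only if it is incentive compatible for every type in $R$.
\end{theorem}

The proof reverses the bet. After a lie, the player must bet \emph{with} the next piece of news, at the final fair price. He dislikes this prospect when he considers lying, and regards the bet as harmless once the news is in.

\section{How large can the winner's curse be?}\label{sec:buyer}

We return to the buyer and the appraiser. The value $v\in[0,1]$ has finite support. The appraiser knows $v$ and is indifferent among outcomes. The buyer has no private information, and his utility is $v$ if he gets the object, minus his payment. A mechanism may use any finite set of payments. It is \textbf{voluntary} if the buyer always moves, and at his first move he can leave with no object and no payment.

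Let $\Lambda_K$ be the supremum of the buyer's expected loss, over calibrated $\chi$-SCE of voluntary mechanisms in which he moves at most $K$ times. Let
\[
M_K=\sup\sum_{j=1}^K\E|m_{j+1}-m_j|,
\]
where the supremum is over martingales $(m_1,\dots,m_{K+1})$ on finite probability spaces with $m_{K+1}$ distributed as $v$.

\begin{theorem}\label{thm:buyer}
For every $K\ge1$ and $\chi\in[0,1]$, we have $\Lambda_K=\chi M_K/2$. If $v\in\{0,1\}$ has mean $p\in(0,1)$, then
\[
\lim_{K\to\infty}\frac{\Lambda_K}{\sqrt K}=\frac\chi2\,\varphi\bigl(\Phi^{-1}(p)\bigr),
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function.
\end{theorem}

The quantity $M_K$ is the maximal variation of a martingale, and the limit comes from \citet{MZ}. The theorem shows that, in this class, a seller can do no better than to quote fair prices and charge for the right to wait. Dynamic formats can remove the winner's curse, but they can also make it arbitrarily large.

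\section{Discussion}\label{sec:disc}

Our mechanisms are not practical proposals. They use many rounds and small stakes, and the constants are large. They also take $\chi$-SCE literally: the weight on the cursed conjecture is the same at the last move as at the first. A person who has changed his plan a thousand times may well notice. One can therefore read Corollary~\ref{cor:all} as a warning about the solution concept. A theory of design for these players needs either a limit on the length of mechanisms or an account of learning within the game. Theorem~\ref{thm:regret} says how much a limit on length accomplishes, and Theorem~\ref{thm:soph} shows that self-knowledge alone does not restore the incentive constraints.

Corollary~\ref{cor:cure} repairs outcomes rather than reasoning. Cursed players remain cursed throughout, and the designer uses one error to offset another.

Finally, implementation is virtual, types are finite, and participation is compulsory outside Section~\ref{sec:buyer}. We prove full implementation only under the conditions of Theorem~\ref{thm:main}. We do not prove it for sophisticated players, or for the faster mechanism of Theorem~\ref{thm:rates}.

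\appendix
\section{Proofs omitted from the main text}\label{app}

\subsection{Proof of Lemma \ref{lem:belief}}

Suppose first that the strategy profile is fully mixed. The root is a singleton coarse set, which gives (a).

An opponent has the same available messages at all his nodes in a given round. So two of his nodes lie in the same coarse set exactly when he has sent the same messages before. The conjectured probabilities along a sequence of messages are successive conditional probabilities under $\nu$, and they multiply to the $\nu$-probability of the sequence. Coarse strategies ignore types, signals, and other players' messages. This gives (b).

At a chance node that follows $I$, conditioning on $I$ adds nothing. At a node that precedes $I$ and draws $n$'s signal, conditioning on $I$ forces the observed value. At a node that precedes $I$ and draws an opponent's signal, the round-$0$ reports are already fixed, so the draw is independent of whether $I$ is reached. This gives (c).

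The conjecture thus reaches $I$ with probability one, and conditioning it on $I$ changes nothing. Finally, $\nu$ is continuous in the strategy profile, because the observed signals have positive probability whatever the reports. So the description passes to the limit along any sequence of trembles.

\subsection{Proof of Theorem \ref{thm:main}}

For necessity, take an admissible profile with $\chi=0$ on $R$. By Theorem~\ref{thm:regret}, whose proof is independent of this one, those types have zero regret. So every induced rule is incentive compatible for them, and the inequalities pass to the limit $f$.

For sufficiency, let $f$ be incentive compatible for all types in $R$, and let $\epsilon\in(0,1)$. We implement $f$ within $3\epsilon$. Until Step V, we assume that the environment is responsive.

\subsubsection*{Parameters}

Set
\[
\eta=\frac{\gamma}{8N|X|},\qquad\Delta=\frac{\epsilon\gamma}N,\qquad\theta=\frac\Delta{12N},\qquad\chi_0=\min\{\lo,\Delta/4\}.
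\]
Choose $\kappa$, and rescale the $h_n$, so that all the vectors $\alpha_n(\tau),\beta_n(\tau),h_n$ have $\ell_1$-norm at most $\eta$. Then \eqref{eq:outcome} is a lottery, and each bet or fine is worth at most $\eta$ in absolute value to anyone. For an integer $L\ge2$ to be chosen, set
\[
\delta=\theta/L,\qquad K=\lfloor\epsilon L^2/(4N)\rfloor.
\]
We record three facts.

\emph{Fact 1: Signals carry little information.} The likelihood ratio of a signal string under the two drifts is $((1+\delta)/(1-\delta))^z$, where $z$ is the sum of the signals and $|z|\le L$. Since $\delta\le1/2$, the ratio lies in $[e^{-3\theta},e^{3\theta}]$. So the two distributions of a player's signals are within $3\theta$ in total variation.

Likewise, if round-$0$ reports are truthful, a player's posterior on $t$ is always at least $e^{-3\theta}$ times his interim belief, and hence within $3\theta$ of it. In particular $\pi_n^k(1-\pi_n^k)\ge c$, for some $c>0$ that does not depend on $L$.

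\emph{Fact 2: Rounds are almost always live.} We have $K\delta\le L/2$. By Kolmogorov's inequality, a given player has a non-live round with probability at most $4K/L^2\le\epsilon/N$, whatever the reports.

By symmetry, the probability that round $k$ is live for a given player is the same under both drifts. Let $A$ be the event that round $k$ is live for all of $n$'s opponents. It follows that $A$ is independent of $t$, of the round-$0$ reports, and of $n$'s signals. By Lemma~\ref{lem:belief}, it has the same probability $q>0$ under both of $n$'s evaluations.

\emph{Fact 3: Types in $R$ have strict incentives under $g$.} Let $\tau\in R$ be a type of $n$, and let $\tau'\ne\tau$. By \eqref{eq:score}, the expectation of
\[
u_n(t)\cdot\bigl(g(\tau,t_{-n})-g(\tau',t_{-n})\bigr)
\]
under his interim belief is at least $\Delta$. The integrand lies in $[-1,1]$. So under any posterior as in Fact 1, the expectation is at least $\Delta-6\theta\ge\Delta/2$.

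If fines are available, let $\psi=(\epsilon/N)\min_{n,t}(-u_n(t)\cdot h_n)>0$. Choose $L$ so that $K\ge1$,
\begin{equation}\label{eq:L}
2\chi_0\,\frac\epsilon N\,\kappa\delta c>\frac1K,\qquad\text{and, if fines are available,}\qquad\psi\ge\frac2K.
\end{equation}
Once $K\ge1$, we have $\delta K\ge\epsilon\theta L/(8N)$. So some $L=O(1/\lo)$ suffices, and $K=O(1/\lo^2)$.

\subsubsection*{Step I: Round-$0$ reports are truthful}

Fix any strategies for the opponents. Take a pure plan of type $\tau$ with $r_n^0\ne\tau$. Change that report to $\tau$, and keep all later messages the same as functions of his signals.

First hold the distribution of everything else fixed. Only his score, his bet, and the fines change in \eqref{eq:outcome}. Under either evaluation, he gains at least
\[
\frac\epsilon N\bigl(\gamma-(N+2)\eta\bigr)\ge\frac{3\Delta}4.
\]
The new report also changes the distribution of the opponents' signals, by at most $3N\theta=\Delta/4$ in total variation. Under the Bayesian evaluation, their later messages are generated from their types and signals by fixed strategies. Under the cursed evaluation, the distribution of their messages is unaffected. In both cases this costs him at most $\Delta/4$.

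So the change is a strict improvement. In every $\chi$-SCE, all round-$0$ reports are truthful, and we assume this in Steps II and III.

\subsubsection*{Step II: Types with $\chi\ge\chi_0$ do not cash out in live rounds}

Consider type $\tau$ of player $n$ in a live round $k$, having reported truthfully so far. Given a pure plan $P$, define a plan $P'$ as follows. It reports $\tau$ in round $k$ and does not cash out in that round. It cashes out in round $k+1$ (automatically, if $k=K$). In all rounds after $k$, it makes the same reports as $P$, as functions of the signals.

No opponent's signals or messages depend on which plan is used. Moving from $P$ to $P'$ can affect only $g^k$, the bet $b_n$, and the fines.

The change in fines is weakly beneficial at every realization. Indeed, $j_n$ weakly increases. This can only remove $n$'s own fine, because live rounds form an initial segment, and it can only add fines for others, which he weakly likes.

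Now suppose that $\chi\ge\chi_0$, that he has not cashed out before, and that $P$ cashes out in round $k$. The change in $g^k$ costs at most $1/K$. By Lemma~\ref{lem:bet} and \eqref{eq:L},
\[
V_I(P')-V_I(P)\ge2\chi\,\frac\epsilon N\,\kappa\delta c-\frac1K>0.
\]
So he does not cash out, and in particular he reports truthfully. This holds whatever the opponents do after round $0$.

\subsubsection*{Step III: Types with $\chi<\chi_0$ report truthfully in live rounds}

Such a type belongs to $R$ and has $\chi<\Delta/4$. Consider the same situation, except that he may have cashed out earlier. Assume that the opponents report truthfully in their live rounds before $k$. Assume also that fines are available, or else that the opponents report truthfully in round $k$ whenever it is live for them.

Let $P$ report $\tau'\ne\tau$ in round $k$. Moving to $P'$ weakly raises the value of his bet under both evaluations. This follows from Lemma~\ref{lem:bet} if he has not cashed out before, and otherwise the bet is unchanged.

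Let $Z\subseteq A$ be the event that round $k$ is live for all opponents and some opponent lies in it. By Facts 2 and 3, the change in $g^k$ has Bayesian value at least
\[
\frac{1-\epsilon}K\Bigl(\frac{q\Delta}2-2\nu(Z)\Bigr).
\]
On $Z$, nobody has changed his report before round $k$, so $n$ is fined under $P$ and is not fined under $P'$. If fines are available, this saves him at least $\psi\nu(Z)\ge2\nu(Z)/K$. If they are not, then $\nu(Z)=0$ by assumption. In both cases,
\[
B_I(P')-B_I(P)\ge\frac{(1-\epsilon)q}K\cdot\frac\Delta2.
\]
Under the cursed evaluation, $g^k$ changes only on $A$, so $C_I(P')-C_I(P)\ge-(1-\epsilon)q/K$. Therefore
\begin{equation}\label{eq:low}
V_I(P')-V_I(P)\ge\frac{(1-\epsilon)q}K\Bigl((1-\chi)\frac\Delta2-\chi\Bigr)>0.
\end{equation}
If instead $P$ reports truthfully but cashes out in round $k$, then only the bet can change, and $P'$ is weakly better.

\subsubsection*{Step IV: Equilibria}

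Consider the profile in which a player reports truthfully and does not cash out, as long as he has behaved that way so far. At his other information sets, he takes the first move of an optimal plan. These choices can be made separately for each player. By Lemma~\ref{lem:belief}, all values depend only on the fact that the opponents always tell the truth and never cash out. Take any sequence of trembles, and pass to a subsequence along which beliefs and conjectures converge.

Step I shows that the prescribed move is optimal in round $0$. Steps II and III show that it is optimal in live rounds. In a round that is not live, the remaining messages affect neither the $g^k$ nor the fines, and every available bet is worth zero. So the profile is a $\chi$-SCE, for every admissible cursedness profile.

Now suppose that $R$ is empty or fines are available, and take any $\chi$-SCE. By Step I, round-$0$ reports are truthful. By Step II and induction on $k$, types with $\chi\ge\chi_0$ never cash out in a live round. If any other types exist, then $R$ is non-empty and fines are available. By Step III and induction on $k$, all players report truthfully in all their live rounds, with probability one.

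In each of these equilibria, Fact 2 implies that all rounds are live for everyone with probability at least $1-\epsilon$, at every $t$. In that event, \eqref{eq:outcome} puts weight $(1-\epsilon)^2$ on $f(t)$. So the induced rule is within $3\epsilon$ of $f$.

\subsubsection*{Step V: Environments that are not responsive}

Let the mechanism begin by drawing independent fair coins $\omega\in\Omega=\{0,1\}^N$ and showing $\omega_n$ to player $n$. Consider the auxiliary environment with types $(t_n,\omega_n)$ and outcome set $X^\Omega$, in which the outcome $x'$ gives player $n$ his original utility from $x'(\omega)$.

Type diversity holds there. Types with different $t_n$ rank lotteries over constant maps differently. Types with different $\omega_n$ have non-trivial preferences that depend on disjoint sets of coordinates of $x'$.

The auxiliary environment is also responsive. Let $m(n)=n+1$ modulo $N$, and let $E_n$ be the event $\omega_{m(n)}=1$. The two conditional utility functions are non-constant and depend on disjoint sets of coordinates, so they are linearly independent modulo constants.

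Identify $X$ with the constant maps. Then $f$ and the $h_n$ carry over, and $f$ is incentive compatible for $(\tau,\omega_n)$ whenever it is for $\tau$. Apply Steps I to IV, and carry out the resulting outcome $x'$ at the true $\omega$. This is a mechanism for the original environment. Its game differs from the auxiliary game only in that nature draws $t$ and $\omega$ in two moves rather than one. Since chance nodes are singleton coarse sets, the chain rule gives the same conjectures in both games. Hence the equilibria coincide, which completes the proof.

\subsection{Proof of Theorem \ref{thm:regret}}

Fix a type of player $n$, and take expectations under equilibrium play conditional on that type. For $j=1,\dots,K+1$, let $I_j$ be the information set of his $j$th move, or the terminal history if he moves fewer than $j$ times. By perfect recall, these define a filtration, and $I_{K+1}$ is terminal. At a terminal history, let $B$, $C$, and $V$ equal the realized payoff, let $\bar u=u_n(t)$, and let $x$ be the selected lottery. We replace the subscript $I_j$ by $j$.

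Let $P_j$ maximize $V_j$ and have first move $\sigma_n(I_j)$. Since $P_j$ and $\sigma_n$ induce the same distribution of $I_{j+1}$,
\begin{equation}\label{eq:tower}
B_j(P_j)=\E[B_{j+1}(P_j)\mid I_j],\qquad x_j(P_j)=\E[x_{j+1}(P_j)\mid I_j].
\end{equation}

For the first bound, let $B_j^*=\max_PB_j(P)$. Because $C_j\in[0,1]$, optimality of $P_j$ gives $B_j(P_j)\ge B_j^*-\chi/(1-\chi)$. By \eqref{eq:tower},
\[
B_j^*\le\E[B_{j+1}^*\mid I_j]+\frac\chi{1-\chi}.
\]
The best true payoff is $\E B_1^*$, and the equilibrium payoff is $\E B_{K+1}^*$. Summing over $j$ gives the bound.

For the second bound, let $W_j=\max_PV_j(P)$. Calibration and \eqref{eq:tower} give
\[
W_j=\E\bigl[V_{j+1}(P_j)+\chi(\bar u_j-\bar u_{j+1})\cdot x_{j+1}(P_j)\bigm|I_j\bigr].
\]
Since $V_{j+1}(P_j)\le W_{j+1}$, summing yields
\begin{equation}\label{eq:account}
\E W_1-\E W_{K+1}\le\chi\sum_{j=1}^K\E\max_{y\in\Delta(X)}(\bar u_j-\bar u_{j+1})\cdot y.
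\end{equation}
This inequality does not require utilities to lie in $[0,1]$.

When they do, $W_1\ge B_1^*-\chi$. Moreover, the $j$th maximum is at most the total variation distance between the posteriors on $t$ at $I_j$ and at $I_{j+1}$. By the chain rule, the expected relative entropies of successive posteriors sum to at most $\ln|T|$. The inequalities of Pinsker and Cauchy--Schwarz then bound the sum in \eqref{eq:account} by $\sqrt{K\ln|T|/2}$. Since $\E W_{K+1}$ is the equilibrium payoff, the result follows.

\subsection{Proof of Theorem \ref{thm:rates}}

Any rule within $\epsilon$ of $f$ violates the same constraint by at least $v/2$. Applying Theorem~\ref{thm:regret} at the constant profile $\chi=\lo$ gives both lower bounds.

For the upper bound in part 2, use the truthful equilibrium of Step IV. If $N=2$, there is only one opponent. If types are independent, the posterior remains a product, because each player's signals concern a single opponent. In either case, Lemma~\ref{lem:belief} shows that the cursed conjecture gives all messages and signals their true joint distribution, independently of $t$, and gives $t$ its true posterior. So the equilibrium is calibrated.

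For the upper bound in part 1, use the following mechanism. Each player privately sees $K$ independent fair coins. In round $0$, he reports his type $r_n^0$ and his coins. In each round $k=1,\dots,K$, he reports a type $r_n^k$ and may cash out. He is then shown the $k$th coin of player $n+1$ (modulo $N$), as reported by that player. In round $K+1$, he has a last opportunity to cash out.

A change of report counts as cashing out, but there is no automatic cash-out. Let $b_n=(\gamma/4)s_n(r_n^0)$ if he first cashes out in some round $i\ge2$ and the coin shown to him in round $i-1$ was misreported. Otherwise let $b_n=0$. The lottery is \eqref{eq:outcome}, with $g^k=f(r^k)$ and no fines.

Suppose that the opponents are truthful and never cash out. Every string of displayed coins has positive probability. As in the proof of Lemma~\ref{lem:belief}, the cursed conjecture draws the types and true coins from their posterior, and draws each opponent's messages independently from their posterior marginal. It reaches the current information set with probability one.

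Under both evaluations, the opponents' bets are zero, so $n$'s report of his coins does not affect his payoff. A false $r_n^0$ loses at least $\gamma$ on the score and gains at most $\gamma/4$ on the bet, so truth is optimal in round $0$.

In any later round, both evaluations regard the coins already shown as correct, so cashing out now gives $b_n=0$. In round $K+1$ he is therefore indifferent. In round $k\le K$, postponing the cash-out by one round, as in Step II, costs at most $1/K$. The postponed bet is zero under the Bayesian evaluation. Under the cursed conjecture, the next coin is misreported with probability $1/2$, independently of $t$. So postponing gains at least
\[
\chi\cdot\frac\epsilon N\cdot\frac\gamma8\cdot\min_{n,\tau}\bar u_n(\tau)\cdot s_n(\tau).
\]
The minimum is positive, so the gain exceeds $1/K$ for some $K=O(1/\lo)$. Completing the strategies off path as in Step IV gives a truthful $\chi$-SCE, whose rule is within $\epsilon$ of $f$.

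\subsection{Proof of Theorem \ref{thm:soph}}

A type with $\chi=0$ plays a best response, by the one-shot deviation principle, which gives necessity. For sufficiency, Step V allows us to assume responsiveness.

Modify the mechanism of Section~\ref{sec:mech} as follows, keeping the same parameters. Remove cash-outs and fines, and add a final report $r_n^{K+1}$. In \eqref{eq:outcome}, replace $s_n(r_n^0)$ by $\bigl(s_n(r_n^0)+s_n(r_n^{K+1})\bigr)/2$. Let $j$ be the \emph{last} round in $\{1,\dots,K\}$ with $r_n^j\ne r_n^{K+1}$, and set
\[
b_n=\xi_n^j\,d_n\bigl(r_n^{K+1},\pi_n^K(r_n^{K+1})\bigr),
\]
with $b_n=0$ if there is no such round. Lemma~\ref{lem:belief} and Facts 1 to 3 hold with the same proofs. We show that reporting truthfully at every information set is a sophisticated $\chi$-SCE.

In round $K+1$, the posterior is within $3\theta$ of the interim belief. Up to the factor $\epsilon/N$, a lie loses at least $(\gamma-6\theta)/2$ on the score and gains at most $2\eta$ on the bet. So truth is strictly better. In round $0$, a lie loses at least $\Delta/2$ on the score, and gains at most $\Delta/4$ by changing the opponents' signals.

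Now consider round $k\in\{1,\dots,K\}$, with truthful reports to follow. Write $\pi^l=\pi_n^l(\tau)$. If he tells the truth now, his bet is either zero or $\xi_n^jd_n(\tau,\pi^K)$ for a known $j<k$. Its Bayesian value is zero, because the final price is fair. Its cursed value is $\kappa\xi_n^j\E[\pi^{k-1}-\pi^K]=0$, because the price is a martingale and he forecasts his signals correctly.

If he lies now, his bet is $\xi_n^kd_n(\tau,\pi^K)$. This also has Bayesian value zero. Its cursed value is
\[
\kappa\E[\xi_n^k(\pi^{k-1}-\pi^K)]=-\kappa\E[\xi_n^k(\pi^k-\pi^{k-1})],
\]
which equals $-2\kappa\delta\pi^{k-1}(1-\pi^{k-1})$ in a live round, and zero otherwise.

If the round is not live, he is therefore indifferent. If it is live and $\chi\ge\chi_0$, then by \eqref{eq:L} the loss on the bet exceeds any gain from $g^k$. If it is live and $\chi<\chi_0$, the lie weakly lowers the value of the bet, and it lowers the perceived value of $g^k$ by the calculation leading to \eqref{eq:low}. So truth-telling is an equilibrium, and its rule is within $3\epsilon$ of $f$, as in Step IV.

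\subsection{Proof of Theorem \ref{thm:buyer}}

For the upper bound, apply \eqref{eq:account} with $m_j=\E[v\mid I_j]$. The mechanism is voluntary, so $W_1\ge0$. Payments cancel in $\bar u_j-\bar u_{j+1}$, so the $j$th maximum is at most $(m_j-m_{j+1})^+$. The expectation of this term is $\E|m_{j+1}-m_j|/2$. Hence $\Lambda_K\le\chi M_K/2$.

For the lower bound, take any martingale in the definition of $M_K$. The appraiser reports a value, and the mechanism sets $m_{K+1}$ equal to the report. It draws $m_1,\dots,m_K$ one at a time, each from its conditional distribution given the report and the earlier draws.

At move $j$, the buyer has seen $m_1,\dots,m_j$. He may buy at price $m_j$, leave, or continue for the fee
\[
\chi\E[(m_j-m_{j+1})^+\mid m_1,\dots,m_j].
\]
If he continues at move $K$, he is sold the object at price $m_{K+1}$ if $m_{K+1}<m_K$, and otherwise he gets nothing.

Let the appraiser be truthful, and let the buyer always continue. As in the proof of Lemma~\ref{lem:belief}, the cursed conjecture gives $v$ and the report their posterior distributions, makes them independent, and generates future prices from the report. So the profile is calibrated.

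Ignoring sunk fees, buying and leaving are both worth zero. Consider the plan that continues once, buys if the price has fallen, and otherwise leaves. Before the fee, it has Bayesian value zero and cursed value $\E[(m_j-m_{j+1})^+\mid m_1,\dots,m_j]$. After the fee, its perceived value is zero. So some optimal plan begins by continuing, and the profile is a $\chi$-SCE. The buyer pays every fee and gains nothing from the final sale. His expected loss is $(\chi/2)\sum_j\E|m_{j+1}-m_j|$, which proves that $\Lambda_K=\chi M_K/2$.

Finally, \citet{MZ} prove the following. The supremum of $\sum_{j=1}^K\E|m_{j+1}-m_j|$, over all $[0,1]$-valued martingales with mean $p$, divided by $\sqrt K$, converges to $\varphi(\Phi^{-1}(p))$.

For binary $v$, that supremum equals $M_K$. Replacing the last term by a binary variable with the same conditional mean weakly raises the variation, by Jensen's inequality. Next, round $m_1,\dots,m_K$ to a grid of mesh $\zeta$, and take conditional expectations of the last term given the rounded history. This gives a martingale on a finite space, whose terms are within $\zeta$ of the original ones. Letting $\zeta\to0$ completes the proof.

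\end{document}
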